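# Automatic Learning of Unions of Pattern Languages from Test Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P_n$ be the class of erasing pattern languages whose patterns repeat no variable and have variables only in their last $n$ positions. Case, Jain, Le, Ong, Semukhin and Stephan gave automatic learners for $\mathcal P_n$, for the disjoint unions of two of its members and, over alphabets with at least three symbols, for arbitrary unions of two members. This paper obtains these results from one short argument. Every set of words has a subset of bounded size which is contained in exactly the same unions of $k$ members of $\mathcal P_n$, so a learner needs to store only a bounded number of words. The argument works for every $k$ and every finite alphabet, and the learner is consistent, confident and iterative. This also answers the question of those authors about unions of three or more languages.

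## 1 Introduction

This paper concerns learning in the limit from positive data [8] by automatic learners [10]. Such a learner reads one word per round, and a finite automaton must be able to verify the update of its memory and hypothesis. It cannot retain all past data, so the main task in designing it is to decide what may be forgotten.

The languages to be learnt are given by patterns [2, 16], that is, by strings of constants and variables. For example, $011x0y$ generates the words which start with $011$ and have a further $0$ later on. Case, Jain, Le, Ong, Semukhin and Stephan [6] studied the class $\mathcal P_n$ given by the patterns in which no variable is repeated and all variables are among the last $n$ symbols. They gave automatic learners for the following classes, with memory no longer than the longest datum seen plus a constant.

- **(A)** The class $\mathcal P_n$ [6, Theorem 9]. The learner is consistent, confident and iterative, and its memory is at most one symbol longer than the first datum.
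- **(B)** The class $\mathcal P_n$ together with the disjoint unions of two of its members [6, Theorem 15]. The learner is consistent and confident.
- **(C)** All unions of two members of $\mathcal P_n$, if the alphabet has at least three symbols [6, Theorem 21]. On a text for any other language, the learner converges to a hypothesis which omits only finitely many words of that language.

They single out (B) and (C) as their main results on unions, and ask whether (C) extends to three or more languages. Their proof of (A) is short, but those of (B) and (C) are long. For (B), a separate learner is built for each way in which two pattern languages can be disjoint. For (C), a further learner is built which may lose finitely many data. This loss is handled by a combinatorial lemma on differences of pattern languages [6, Lemma 16], which is where the third symbol is needed. A last step arbitrates between the learners.

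We replace these constructions by one lemma and one learner. Call $F\subseteq S$ a *test set* of $S$ if every language of the class which contains $F$ also contains $S$. An induction on $k$ shows that, for unions of $k$ members of $\mathcal P_n$, every set has a test set of bounded size. Applied to the data seen so far, this bounds the memory. Applied to the content of the whole text, it gives convergence. The only result used without proof is the closure of automatic relations under first-order definitions.

Several ingredients have precedents. For members of the class, finite test sets are a form of Angluin's characteristic samples [3] and are related to her tell-tale sets [1]. The name is borrowed from the theory of morphisms on words. Sato, Mukouchi and Zheng [15] gave characteristic sets for unions of $k$ regular pattern languages over at least $2k-1$ symbols, and Uemura and Sato [17] studied the erasing case. What we need in addition is a uniform bound for *arbitrary* sets of words. Wright [18] treated unions through finite elasticity, a finiteness condition which supplies no such bound; see [7] for its description by closure operators. Learners which keep a bounded number of examples are studied in [5, 14], and [5] also gives iterative learners, not required to be automatic, for bounded unions of non-erasing pattern languages. Later work on automatic learners includes the survey [11] and results on unions of pattern languages over groups [9]. We know of no other proof of (B) or (C).

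Section 2 fixes the learning model. Section 3 proves the bound on test sets. Section 4 constructs the learner and obtains (B) and (C) for every number of languages and every alphabet. Section 5 shows that the same learner, after a recoding, meets the sharper memory bound of (A).

## 2 The Model

Fix a finite nonempty alphabet $\Sigma$ and a pause symbol $\#\notin\Sigma$. The empty word is $\varepsilon$. The *convolution* $\mathrm{conv}(x_1,\dots,x_m)$ is obtained by writing the words one below the other, padding the shorter ones on the right with a new symbol, and reading each column as one symbol. Its length is $\max_i|x_i|$.

A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. The length-lexicographic order is an automatic well-order. A family $\{L_\alpha:\alpha\in I\}$ of subsets of $\Sigma^*$ is automatic if $I$ is regular and the relation $x\in L_\alpha$ is automatic.

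**Fact 1 (Blumensath and Grädel [4], Khoussainov and Nerode [13]).** *A first-order formula built from automatic relations, with quantifiers ranging over regular sets, defines an automatic relation.*

A *text* is an infinite sequence $T=T(0),T(1),\dots$ over $\Sigma^*\cup\{\#\}$, and $T[t]$ consists of its first $t$ entries. The *content* of a sequence is the set of its entries other than $\#$. A text for $L$ is a text with content $L$.

**Definition 2 (Based on [6, 8, 10]).** Let $\{H_e:e\in E\}$ be an automatic family, called the hypothesis space. A *learner* is a function $M$ together with an initial memory $mem_0$ and an initial hypothesis $hyp_0$. Memories are words over some finite alphabet and hypotheses are members of $E$. On a text $T$, the learner computes $(mem_{t+1},hyp_{t+1})=M(mem_t,T(t))$. It *learns* a class if, on every text for a member $L$ of the class, its hypotheses converge to an $e$ with $H_e=L$. The learner is

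(a) *automatic* if $M$ is an automatic function;

(b) *consistent* if $content(T[t])\subseteq H_{hyp_t}$ for all $t$;

(c) *confident* if its hypotheses converge;

(d) *iterative* if $mem_t=hyp_t$ for all $t$;

(e) *word length memory bounded* if $|mem_t|$ exceeds the length of the longest word in $T[t]$ by at most a fixed constant.

Conditions (b)–(e) must hold on every text, whether or not its content belongs to the class.

The model of [6] also lets a learner abstain from a conjecture. We do not need this option.

## 3 Test Sets for Automatic Classes of Pattern Languages

A *regular pattern* is a word over $\Sigma\cup\{@\}$, where each occurrence of $@$ stands for a different variable. Its language $Lang(\pi)$ is the regular set obtained by replacing each $@$ in $\pi$ by $\Sigma^*$. Fix $n\ge1$ for the rest of the paper.

**Definition 3.** As in [6], let $G_n$ consist of $\varepsilon$ and the regular patterns of length at most $n$ which start with $@$, and let
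$$\mathcal P_n=\{u\cdot Lang(\pi):u\in\Sigma^*,\ \pi\in G_n\}.$$
For $k\ge0$, let $\mathcal P_n^k$ be the class of unions of at most $k$ members of $\mathcal P_n$, including the empty union $\emptyset$.

The class $\mathcal P_n$ is an automatic family [12]. Indeed, as $G_n$ is finite, one can treat $\pi$ as a single symbol and use the index $\mathrm{conv}(u,\pi)$. An automaton compares the input word with $u$ until $u$ ends and then runs an automaton for $Lang(\pi)$. Hence $\mathcal P_n^k$ is an automatic family too, indexed by the convolutions of $k$ such indices and one extra index for $\emptyset$.

Say that two words *begin alike* if they have the same first symbol or are both empty. Write $x\sim y$ if $x$ and $y$ begin alike and
$$vx\in Lang(\pi)\iff vy\in Lang(\pi)\qquad\text{for all }v\in\Sigma^*\text{ and }\pi\in G_n.$$
The displayed condition holds whenever $x$ and $y$ induce the same map on the states of a fixed deterministic automaton for each $Lang(\pi)$. So, as with the usual syntactic congruence, the equivalence relation $\sim$ has finitely many classes. Let $c$ be their number. Writing $p=uv$, we get for every $\pi\in G_n$:
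$$\text{if }x\sim y\text{ and }u\text{ is a prefix of }p,\text{ then }\ px\in u\cdot Lang(\pi)\iff py\in u\cdot Lang(\pi).\tag{1}$$

**Definition 4.** A *test set* of $S\subseteq\Sigma^*$ for a class $\mathcal L$ is a set $F\subseteq S$ such that every $L\in\mathcal L$ with $F\subseteq L$ satisfies $S\subseteq L$.

Since $\emptyset\in\mathcal P_n^k$, a test set of a nonempty set for $\mathcal P_n^k$ is nonempty.

**Lemma 5.** *For every $k\ge0$, every finite or infinite set $S\subseteq\Sigma^*$ has a test set for $\mathcal P_n^k$ with at most $c^k$ elements.*

**Proof.** If $S$ has at most one element, take $S$ itself. Otherwise we use induction on $k$. For $k=0$ the only language is $\emptyset$, so any one-element subset of $S$ will do.

Let $k\ge1$ and let $p$ be the longest common prefix of the words in $S$. Partition $S$ into at most $c$ nonempty blocks, putting $px$ and $py$ into the same block iff $x\sim y$. By induction, each block $B$ has a test set $F_B$ for $\mathcal P_n^{k-1}$ with at most $c^{k-1}$ elements. Let $F$ be the union of the sets $F_B$. It has at most $c^k$ elements.

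Suppose that $F\subseteq L=L_1\cup\dots\cup L_j$, where $j\le k$ and each $L_i\in\mathcal P_n$. We show that every block $B$ is contained in $L$. The words $x$ with $px\in S$ do not all begin alike, as $p$ is longest and $S$ has at least two elements. So there is a block $B'$ such that any word of $B$ and any word of $B'$ have longest common prefix exactly $p$. Pick $z\in F_{B'}$. After renumbering, $z\in L_1=u\cdot Lang(\pi)$ with $\pi\in G_n$.

- If $L_1$ contains a word of $B$, then $u$ is a prefix of both this word and $z$, and hence of $p$. By (1), $B\subseteq L_1$.
- If $L_1$ contains no word of $B$, then $F_B\subseteq L_2\cup\dots\cup L_j$. This union is in $\mathcal P_n^{k-1}$, so it contains $B$.

In both cases $B\subseteq L$. $\square$

## 4 Automatic Learning of the Unions of Pattern Languages

We now turn test sets into a learner. It stores the least tuple of words which is contained in the same members of the class as the data seen so far.

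**Proposition 6.** *Let $\mathcal L=\{L_\alpha:\alpha\in I\}$ be an automatic family and let $m\ge1$. Suppose that every subset of $\Sigma^*$ has a test set for $\mathcal L$ with at most $m$ elements. Then $\mathcal L$ is learnt by an automatic learner which is consistent, confident, iterative and word length memory bounded.*

**Proof.** Write $S\equiv S'$ if $S$ and $S'$ are contained in the same members of $\mathcal L$. Every set is equivalent to each of its test sets, and $S\equiv S'$ implies $S\cup X\equiv S'\cup X$. If $S\equiv L$ with $L\in\mathcal L$, then $S\subseteq L$. In particular, equivalent members of $\mathcal L$ are equal.

Let $E$ be the regular set of all $e=\mathrm{conv}(x_1,\dots,x_m)$ with $x_i\in\Sigma^*\cup\{\#\}$, and put $F_e=\{x_1,\dots,x_m\}-\{\#\}$. For $S\subseteq\Sigma^*$, let
$$code(S)=\text{the length-lexicographically least }e\in E\text{ with }F_e\equiv S.$$
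Such an $e$ exists, as one can list a test set of $S$ and fill the unused places with $\#$. For finite $S$, this also shows that $|code(S)|\le\max(\{1\}\cup\{|x|:x\in S\})$.

Let $H_e$ be the member of $\mathcal L$ equivalent to $F_e$ if there is one, and $\Sigma^*$ otherwise. The learner uses its memory as its hypothesis, so it is iterative. It starts with $code(\emptyset)$ and, on reading $w$, makes the update
$$e\ \longmapsto\ code\bigl(F_e\cup(\{w\}-\{\#\})\bigr).$$
Memories outside $E$ never occur and may be sent to $code(\emptyset)$.

*Automaticity.* The relations $x\in F_e$ and $x\in L_\alpha$ are automatic, and inclusions between these sets are first-order definable from them. For $x\in\Sigma^*$,
$$x\in H_e\iff(\forall\alpha\in I)\,\bigl[\,\bigl((\forall\beta\in I)\,[L_\alpha\subseteq L_\beta\Leftrightarrow F_e\subseteq L_\beta]\bigr)\Rightarrow x\in L_\alpha\,\bigr].$$
The update of $e$ on input $w$ is the least $d\in E$ such that
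$$(\forall\alpha\in I)\,\bigl[\,F_d\subseteq L_\alpha\Leftrightarrow\bigl(F_e\subseteq L_\alpha\wedge(w=\#\vee w\in L_\alpha)\bigr)\,\bigr].$$
By Fact 1, both the hypothesis space and the learner are automatic.

*Memory and consistency.* Let $T$ be any text and put $S_t=content(T[t])$. Adding a word to two equivalent sets keeps them equivalent. So, by induction on $t$, the memory after $T[t]$ is $code(S_t)$, and the memory bound follows. The conjectured language is either $\Sigma^*$ or a member of $\mathcal L$ equivalent to $S_t$. In both cases it contains $S_t$.

*Convergence.* Let $F$ be a finite test set of $S=content(T)$. For all large $t$ we have $F\subseteq S_t\subseteq S$, hence $S_t\equiv S$ and $code(S_t)=code(S)$. Thus the learner is confident. If $S\in\mathcal L$, then $H_{code(S)}=S$, so the limit is correct. $\square$

**Theorem 7.** *For every finite nonempty alphabet and all $n,k\ge1$, the class $\mathcal P_n^k$ is learnt by an automatic learner which is consistent, confident, iterative and word length memory bounded. On a text for an arbitrary language $L\subseteq\Sigma^*$, this learner converges to an index of a superset of $L$.*

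**Proof.** By Lemma 5, Proposition 6 applies with $m=c^k$. The last statement follows from confidence and consistency. $\square$

The classes in (B) and (C) are contained in $\mathcal P_n^2$, so both results follow by taking $k=2$. In (C), the condition on the alphabet is no longer needed and the final hypothesis omits no word of the input language.

**Remark 8.** Since $\Sigma^*=Lang(@)\in\mathcal P_n$, the hypothesis space in Theorem 7 consists exactly of the languages in $\mathcal P_n^k$. The proof of the theorem uses nothing about the languages $Lang(\pi)$, $\pi\in G_n$, except that they are regular and finite in number. It therefore applies to the unions of at most $k$ languages $u\cdot R$, with $u\in\Sigma^*$ and $R$ taken from any fixed finite set of regular languages. In particular, Theorem 7 also holds for non-erasing patterns, where $@$ stands for $\Sigma^+$.

## 5 Memory for Single Pattern Languages

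For $k=1$, the choice of the least code makes the memory shorter than Theorem 7 states. This gives (A), with the shortest datum in place of the first.

**Theorem 9.** *The class $\mathcal P_n$ is learnt by a consistent, confident and iterative automatic learner whose memory has length at most $|w|+1$ for every word $w$ seen so far.*

**Proof.** Take the learner of Theorem 7 with $k=1$ and $m=c$. Let $\bar x$ be the length-lexicographically least word with $\bar x\sim x$, and let $r\ge1$ bound the lengths of these $c$ representatives. We claim that $|code(S)|\le|w|+r$ whenever $w\in S$.

This is clear if $S=\{w\}$. Otherwise let $p$ be the longest common prefix of $S$ and put $S'=\{p\bar x:px\in S\}$. As $x$ and $\bar x$ begin alike, $p$ is also the longest common prefix of $S'$. If a member $u\cdot Lang(\pi)$ of $\mathcal P_n$ contains one of $S$ and $S'$, then $u$ is a prefix of $p$, and by (1) it contains both. Neither set is empty, so $S'\equiv S$. Since $S'$ has at most $c$ words, each of length at most $|p|+r\le|w|+r$, the claim follows.

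Finally, rename each $e\in E$ by writing its last $\min(r,|e|)$ symbols as one new symbol. This map is injective and automatic. By Fact 1, applying it to the memories and the indices keeps the learner and the hypothesis space automatic, and it does not affect the other properties. The memory now has length $\max(|e|-r,0)+1\le|w|+1$. $\square$

## 6 Conclusion

We derived the automatic learnability of $\mathcal P_n$ and of its bounded unions from a bound on the size of test sets. The proof covers Theorems 9, 15 and 21 of [6], removes the condition on the alphabet from the last of these, and answers the question about three or more languages affirmatively. The separate results of [6] on character variables are not treated here.

We have not tried to minimise the number $c^k$ of stored words, and the automaton obtained from Fact 1 may be very large. It would be interesting to know how small both can be made in terms of $n$, $k$ and the alphabet size.
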